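# On the B-differential of the componentwise minimum of two quadratic vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of listing the B-differential of the componentwise minimum of two quadratic vector functions with rational data. The number of variables and the number of components are both part of the input, and no regularity assumption is made. Testing whether one given matrix belongs to this set is as hard as the existential theory of the reals. We show that the whole set can nevertheless be listed in time $L^{O(\log^2N)}$, where $L$ is the input size and $N\geqslant2$ is the number of Jacobians. The governing parameter is the largest number $r\leqslant\log_2N$ of nonsmooth components whose B-differential is complete. We obtain the bounds $L^{O(r^2)}$ and $f(r)L^{O(r)}$, with $f$ computable. The same bounds hold for listing the strict sign vectors of any family of nonzero quadratic polynomials, with $r$ their Vapnik–Chervonenkis dimension. Similar bounds hold in any degree when each component depends on a bounded number of variables, or of quadratic polynomials. Under the exponential time hypothesis, the exponent $O(r)$ is optimal for quadratic functions and no output-polynomial algorithm exists. For general cubic functions, the problem is NP-hard with two components.

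**Keywords** B-differential · complementarity problem · componentwise minimum of functions · output-sensitive algorithm · quadratic map · sign vector · Vapnik–Chervonenkis dimension.

**Mathematics Subject Classification (2020)** 14P10 · 14Q30 · 49J52 · 68Q27 · 90C33.

## 1 Introduction

Let $F,G:\mathbb R^n\to\mathbb R^m$ be polynomial maps and let

$$H(x):=\min(F(x),G(x)),\tag{1.1}$$

where the minimum is taken in each component. The zeros of $H$ are the solutions of the complementarity problem $0\leqslant F(x)\perp G(x)\geqslant0$. The *B-differential* $\partial_BH(x)$ consists of the limits of the Jacobians $H'(x_k)$ along sequences of differentiability points $x_k\to x$. Nonsingularity of its elements is a standard assumption for the fast local convergence of the semismooth Newton method [17].

Dussault, Gilbert and Plaquevent-Jourdain [12; 2023] study this set for affine $F$ and $G$. They identify it with the set of cells of a hyperplane arrangement, and they propose the nonlinear case as a subject for further work [12; §6]. Cells of a hyperplane arrangement can be listed in time polynomial in the input and output sizes [2,18], because linear optimization decides whether a candidate cell is empty. The dual approach of [12] uses matroid circuits for this test. Neither tool extends to quadratic functions. The test becomes as hard as the existential theory of the reals (proposition 5.4), and minimal infeasible sign vectors can be arbitrarily long in dimension three (examples 3.4).

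For nonlinear functions, procedures giving one element of $\partial_BH(x)$ are found in [17; 1993] and [10; 2011]. The whole set can be obtained from the general algorithms of real algebraic geometry, at a cost exponential in $n$ [5,6,14]. For quadratic functions, the methods of Barvinok [3; 1993] and of Grigoriev and Pasechnik [13; 2005] have a cost polynomial in $n$, but exponential in the number of polynomials. See [4] for a survey. These bounds do not improve when the output is small. We know of no earlier output-sensitive bound for the sign vectors of quadratic polynomials when their number and the dimension both vary.

This paper gives such a bound. Let $L$ be the input size, let $N:=|\partial_BH(x)|\geqslant 2$, and let $r$ be the largest number of nonsmooth components of $H$ whose B-differential is complete in the sense of [12]. Then $r\leqslant\log_2N$, and in the affine case $r$ is the rank of the arrangement. Our main result (theorem 5.2) is that, **for arbitrary quadratic $F$ and $G$ with rational data, $\partial_BH(x)$ can be computed deterministically in time**

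$$L^{O(r^2)}\leqslant L^{O(\log^2N)},\qquad\text{and also in time}\qquad f(r)\,L^{O(r)},\tag{1.2}$$

where $f$ is a computable function. The time is therefore polynomial when $r$ is bounded. This covers both known polynomial cases, bounded $n$ and bounded $m$. The theorem also treats polynomials of any degree in which each component involves at most $w$ variables, as is typical of discretized problems. The bound is then $L^{O(wr)}$.

The proof rests on a doubling phenomenon. We descend from a cell to one of its walls, then to a wall of that wall, and so on. If the walls are suitably defined, each step doubles the number of sign vectors known to exist, however degenerate the arrangement is. So the descent stops after at most $r$ steps, on a set that is determined by $r$ of the polynomials.

Section 2 recalls two tools from real algebraic geometry. Section 3 restates the problem in terms of sign vectors. Section 4 carries out the descent (section 4.1) and deduces that all the sign vectors occur on explicit sets of small dimension (section 4.2). Section 5 gives the algorithm (section 5.1) and the lower bounds (section 5.2).

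Several ingredients are borrowed. Chains of walls and the $2^k$ orderings attached to them are classical in the theory of fans, where they serve to bound the number of inequalities describing a semialgebraic set [1]. Subfamilies of logarithmic size appear in sign determination on a *finite* set of points, which goes back to Ben-Or, Kozen and Reif [8] (see [6; chapter 10]). Lemma 4.3 adapts the deformation of [13]. Lemma 4.4 and the map (4.4) use ideas from polynomial identity testing [7,20].

*Notation.* We write $[a:b]$ for an integer interval, $e_c$ for the $c$th basis vector, and $\mathbb B_\rho$ for the open Euclidean ball of radius $\rho$ centered at zero. For $U\subseteq[1:n]$, the complement is $U^c$, the coordinate subspace is $\mathbb R^U\subseteq\mathbb R^n$, and $\Pi_U$ is the orthogonal projector on it. The componentwise product of two vectors is $s\bullet q$. The adjugate of a matrix $M$ is $\operatorname{adj}(M)$. The letter $f$ denotes a computable function, which may change from one occurrence to the next.

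## 2 Background

**Definition 2.1 (width)** A polynomial has *width* $w$ if it is given in the form $P(Q_1,\dots,Q_w)$, where the *inner polynomials* $Q_l$ have degree at most two. It has *affine width* $w$ if, in addition, the $Q_l$ are affine. □

A quadratic polynomial has width one. A polynomial involving only $w$ variables has affine width $w$. In algorithmic statements, all data are rational and time is counted in bit operations. The *input size* $L\geqslant2$ bounds the length of the input, the dimensions, the width and the degrees.

We use the following result of Basu, Pollack and Roy [5] (see also [6; chapters 13 and 14]).

**Proposition 2.2 (computing with few variables)** *Consider $p$ polynomials of degree at most $d\geqslant2$ in $K$ variables, with integer coefficients of bit length at most $b$. In time $b^{O(1)}(pd)^{O(K)}$, one can list their realizable sign conditions. Within the same bound, one can decide a sentence $\forall\varepsilon>0\ \exists\xi\ (\cdots)$, where $\varepsilon$ is one of the variables, $\xi$ gathers the others, and $(\cdots)$ is a conjunction of sign conditions on these polynomials.*

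The next lemma is a form of the delineability property used in cylindrical algebraic decomposition [11].

**Lemma 2.3 (roots depending on parameters)** *Let $\mathbb A$ be a subring of $\mathbb R[y']$ and let $\Theta\in\mathbb A[v]$ be nonzero. There is a nonzero $\delta'\in\mathbb A$ such that the following holds on each connected component $O'$ of $\{\delta'\neq0\}$.*

1) *The polynomial $\Theta(\cdot,y')$ is nonzero, and its distinct real roots are given by analytic functions $g_1<\dots<g_l$ on $O'$.*
2) *If $E$ divides $\Theta$ in $\mathbb R[v,y']$, the multiplicity (possibly zero) of each $g_a(y')$ as a root of $E(\cdot,y')$ is constant on $O'$.*

*Proof* Let $d$ be the degree of $\Theta$ in $v$ and $c$ its leading coefficient. If $d=0$, take $\delta':=c$. Otherwise, consider

$$\operatorname{Res}_v\big(\Theta(v),\Theta(v+T)\big)=c^{2d}\prod_{a,b\in[1:d]}(T+v_a-v_b)\in\mathbb A[T],$$

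where the $v_a$ are the roots of $\Theta$. Let $\delta'$ be the product of $c$ and the lowest nonzero coefficient of this polynomial in $T$.

On $\{\delta'\ne0\}$, the degree of $\Theta(\cdot,y')$ is constant. So is the sum of the squared multiplicities of its complex roots. The roots vary continuously, and the splitting of a multiple root would decrease that sum. Hence, locally, the distinct roots are continuous functions with constant multiplicities. A real root stays real, since otherwise it would split into conjugate roots. A root of multiplicity $\mu$ is a simple root of $\partial_v^{\mu-1}\Theta$, so it is analytic. This proves point 1.

The leading coefficient of $E$ divides $c$, so the roots of $E(\cdot,y')$ also vary continuously. They are among those of $\Theta(\cdot,y')$, so their multiplicities are locally constant. □

## 3 An equivalent problem

**Problem 3.1 (strict sign vectors)** Let $q=(q_1,\dots,q_p)$ be a family of nonzero polynomials on $\mathbb R^n$. For $\rho>0$, set

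$$\mathcal S_\rho:=\{s\in\{\pm1\}^p:\ s\bullet q(z)>0\text{ for some }z\in\mathbb B_\rho\}.$$

Determine $\mathcal S_0:=\bigcap_{\rho>0}\mathcal S_\rho$ (the local problem) or $\mathcal S_\infty:=\bigcup_{\rho>0}\mathcal S_\rho$ (the global problem). □

The sets $\mathcal S_\rho$ are finite and increase with $\rho$. Hence $\mathcal S_\rho=\mathcal S_0$ for small $\rho$, and $\mathcal S_\rho=\mathcal S_\infty$ for large $\rho$.

Return to (1.1) and fix $x$. Number the components so that

$$\{i: F_i(x)=G_i(x),\ F_i'(x)\neq G_i'(x)\}=[1:p].$$

These are the components of $H$ that are not differentiable at $x$. For $i\in[1:p]$, set

$$q_i(z):=G_i(x+z)-F_i(x+z).\tag{3.1}$$

For $s\in\{\pm1\}^p$, let $J^s$ be the following matrix. For $i\leqslant p$, its $i$th row is $F_i'(x)$ if $s_i=+1$ and $G_i'(x)$ if $s_i=-1$. For $i>p$, its $i$th row is $H_i'(x)$.

**Proposition 3.2 (bijection $\mathcal S_0\leftrightarrow\partial_BH(x)$)** *With $q$ given by (3.1), the map $s\mapsto J^s$ is a bijection from $\mathcal S_0$ onto $\partial_BH(x)$.*

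*Proof* Injectivity is clear. Where it exists, $H_i'$ equals $F_i'$ or $G_i'$ [12; lemma 2.1]. For $i>p$, it therefore tends to $H_i'(x)$ at $x$. For $i\leqslant p$ and small $z$, the same lemma shows that $H_i$ is differentiable at $x+z$ exactly when $q_i(z)\ne0$.

So, along a sequence of differentiability points $x+z_k\to x$, a subsequence of $q(z_k)$ has a constant sign vector $s\in\mathcal S_0$, and the corresponding Jacobians tend to $J^s$. Conversely, let $s\in\mathcal S_0$. Each set $\{z\in\mathbb B_\rho:s\bullet q(z)>0\}$ is open and nonempty, and the differentiability points of $H$ are dense. Hence $J^s\in\partial_BH(x)$. □

From now on, $J$ denotes a set of indices.

**Definition 3.3 (completeness rank)** The *completeness rank* $r(\mathcal S)$ of a nonempty set $\mathcal S\subseteq\{\pm1\}^p$ is the largest size of a set $J\subseteq[1:p]$ such that $\{s_J:s\in\mathcal S\}=\{\pm1\}^J$. □

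This is the Vapnik–Chervonenkis dimension of $\mathcal S$. Clearly

$$r(\mathcal S)\leqslant\log_2|\mathcal S|\leqslant p.\tag{3.2}$$

The set where no $q_i$ vanishes is dense. Hence, for each $\rho\in[0,\infty]$, the sign vectors of a subfamily $q_J$ are the restrictions $s_J$ of those of $q$. By proposition 3.2, $r(\mathcal S_0)$ is thus the largest size of a set $J\subseteq[1:p]$ for which $\partial_BH_J(x)$ is complete, that is, has $2^{|J|}$ elements. In the affine case, it is the rank of $q'(0)$ [12; proposition 4.2]. In general, it is at most the dimension of the span of the $q_i$, since functions taking all sign vectors are linearly independent.

**Examples 3.4** 1) For $q=(z_1,\ z_2^2-z_1)$, the set $\mathcal S_0$ has three elements, whereas the linearization of $q$ gives two.

2) Let $Q_1,\dots,Q_l$ be quadratic forms on $\mathbb R^2$ whose sectors $\{Q_i\leqslant0\}$ cover the plane, none being redundant. Take $q=(z_3,\ Q_1-z_3,\dots,Q_l-z_3)$. The sign vector $(+1,\dots,+1)$ is infeasible, but each of its proper subvectors is feasible near zero. Here $l$ is arbitrarily large, while $r(\mathcal S_0)\leqslant9$. In the affine case, a minimal infeasible sign vector has at most $r+1$ entries [12; proposition 3.9]. Thus, for quadratic functions, $\mathcal S_0$ cannot be found by testing small subsystems for feasibility. □

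## 4 Description of the B-differential

### 4.1 Slices of small dimension

In this section, $q_1,\dots,q_p$ are nonzero real polynomials of any degree. Fix $\rho>0$ and set $q_0(z):=\rho^2-\|z\|^2$.

For $U\subseteq[1:n]$, write $z=u+y$, with $u\in\mathbb R^U$ and $y\in\mathbb R^{U^c}$. For $J\subseteq[0:p]$, view the $q_j$, $j\in J$, as polynomials in $u$. Let $\mathbb A(J,U)\subseteq\mathbb R[y]$ be the ring generated by their coefficients.

The next theorem says that every sign vector occurs on a slice $y+\mathbb R^U$ of dimension at most $r(\mathcal S_\rho)$. Moreover, almost any $y$ in a certain region will do, and that region is defined by few of the polynomials.

**Theorem 4.1 (slices)** *For every $s\in\mathcal S_\rho$, there exist*

- *sets $J\subseteq[1:p]$ and $U\subseteq[1:n]$ with $|J|=|U|\leqslant r(\mathcal S_\rho)$,*
- *a nonzero $\delta\in\mathbb A(J\cup\{0\},U)$ and a bounded connected component $O$ of $\{y\in\mathbb R^{U^c}:\delta(y)\ne0\}$,*
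- *nonzero polynomials $\Gamma_i\in\mathbb A(J\cup\{i\},U)$, for $i\in[1:p]$,*

*with the following property. If $y\in O$ and $\Gamma_1(y)\cdots\Gamma_p(y)\neq0$, then $s\bullet q(z)>0$ for some $z\in(y+\mathbb R^U)\cap\mathbb B_\rho$.*

*Proof* 1) *Charts.* Consider $J$, $U$, $\delta$ and $O$ as in the first two items, with $|J|=|U|=k$ but with no bound on $k$ for the moment. Consider also an analytic open map $\Phi$ from an open neighborhood of $\{0\}\times O$ in $\mathbb R^k\times O$ into $\mathbb B_\rho$, such that $\Pi_{U^c}\Phi(t,y)=y$. Expand

$$q_i(\Phi(t,y))=\sum_{\alpha\in\mathbb N^k}c_{i,\alpha}(y)\,t^\alpha .$$

The $c_{i,\alpha}$ are analytic on $O$. They are not all identically zero, because $\Phi$ is open and $q_i\neq0$. Let $\alpha_i$ be the lexicographically smallest $\alpha$ with $c_{i,\alpha}\not\equiv0$, and set $h_i:=c_{i,\alpha_i}$. We call $h_it^{\alpha_i}$ the *leading term* of $q_i$. The analytic functions on the connected set $O$ form an integral domain, so the leading term of a product is the product of the leading terms.

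We call these data a *chart of depth $k$* if

- (a) for $j\in J$, the function $h_j$ has no zero in $O$;
- (b) the vectors $\alpha_j$, $j\in J$, are linearly independent modulo 2;
- (c) there are $\sigma\in\{\pm1\}^k$ and $y\in O$ such that $s_i\sigma^{\alpha_i}h_i(y)>0$ for all $i\in[1:p]$.

A chart of depth zero is given by $J=U=\varnothing$, $\delta=q_0$, $O=\mathbb B_\rho$ and $\Phi(y)=y$. Indeed, $h_i=q_i$, and (c) says that $s\in\mathcal S_\rho$.

2) *Sign vectors given by a chart.* Let $y\in O$ be such that no $h_i(y)$ vanishes, and let $\sigma\in\{\pm1\}^k$ be arbitrary. Take an integer $\ell$ larger than every entry of every $\alpha_i$, and set $t_a:=\sigma_a\varepsilon^{\ell^{k-a}}$ for $a\in[1:k]$. If $\alpha$ is lexicographically larger than $\alpha_i$, then $t^\alpha$ has a strictly larger order in $\varepsilon$ than $t^{\alpha_i}$. Hence, for small $\varepsilon>0$,

$$\operatorname{sgn}q_i(\Phi(t,y))=\sigma^{\alpha_i}\operatorname{sgn}h_i(y),\qquad\forall\,i\in[1:p].\tag{4.1}$$

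Such a $y$ exists by (c). By (b), the map $\sigma\mapsto(\sigma^{\alpha_j})_{j\in J}$ is onto $\{\pm1\}^J$. Therefore *every chart has depth at most $r(\mathcal S_\rho)$*.

We now take a chart of maximal depth $k$, and we fix $\sigma$ as in (c).

3) *The polynomials $\Gamma_i$.* For $i\in J$, set $\Gamma_i:=1$. Let $i\notin J$. The $k+1$ polynomials $q_j$ ($j\in J$) and $q_i$ in the $k$ variables $u$ are algebraically dependent over the fraction field of $\mathbb A(J\cup\{i\},U)$. So there is a relation

$$\sum_{\beta\in\mathbb N^J,\ \gamma\in\mathbb N}E_{\beta,\gamma}(y)\,q_J^\beta\,q_i^\gamma=0,\tag{4.2}$$

with finitely many $E_{\beta,\gamma}\in\mathbb A(J\cup\{i\},U)$, not all zero. Let $\Gamma_i$ be the product of the nonzero $E_{\beta,\gamma}$.

Compose (4.2) with $\Phi$. A nonzero summand has leading exponent $\sum_j\beta_j\alpha_j+\gamma\alpha_i$ and leading coefficient $E_{\beta,\gamma}h_J^\beta h_i^\gamma$. Keep the summands with the smallest leading exponent. By (b), the $\alpha_j$ are linearly independent over $\mathbb Q$, so these summands have distinct values of $\gamma$. Their leading coefficients add up to zero, which gives

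$$\sum_{\gamma\in\Lambda}E_\gamma\,\eta_\gamma\,h_i^\gamma=0\quad\text{on }O.\tag{4.3}$$

Here $\Lambda\subseteq\mathbb N$ is finite and nonempty, and each $E_\gamma$ divides $\Gamma_i$. Each $\eta_\gamma$ is a monomial in the $h_j$, $j\in J$, so it has no zero in $O$ by (a).

Cancel the factor $h_i^{\min\Lambda}$ in (4.3). The resulting identity shows that *every zero of $h_i$ in $O$ is a zero of $\Gamma_i$*. By (a), this also holds for $i\in J$.

Let $Z$ be the zero set of $\Gamma:=\Gamma_1\cdots\Gamma_p$, and set

$$O^+:=\{y\in O\setminus Z:\ s_i\sigma^{\alpha_i}h_i(y)>0\text{ for all }i\},\qquad O^-:=O\setminus(Z\cup O^+).$$

The signs of the $h_i$ are locally constant on $O\setminus Z$, so both sets are open. By (c), and because $Z$ is nowhere dense, $O^+\neq\varnothing$. If $O^-=\varnothing$, the theorem follows from (4.1). We suppose that $O^-\neq\varnothing$ and construct a chart of depth $k+1$, which contradicts maximality.

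4) *A wall.* Let $\hat\Gamma$ be the squarefree part of $\Gamma$. The algebraic set $\Sigma:=\{\hat\Gamma=0,\ \nabla\hat\Gamma=0\}$ has codimension at least two, so $O\setminus\Sigma$ is connected. The closures of $O^+$ and $O^-$ cover this set. Hence they meet at a point $y^0\in O\setminus\Sigma$, which necessarily lies in $Z$.

Choose a coordinate $v$ with $\partial_v\hat\Gamma(y^0)\ne0$, and write $y=(v,y')$. In a small cylinder around $y^0$ contained in $O$, the set $Z$ is the graph of an analytic function $v=g(y')$ over an open ball $O''$. The two sides of the graph in this cylinder are connected. So one of them lies in $O^+$ and the other in $O^-$.

Let $\sigma_{k+1}$ be the sign of $v-g(y')$ on the side lying in $O^+$. Choose an index $j$ such that $h_j$ has opposite signs on the two sides. Then $h_j$ vanishes on the graph, and so does $\Gamma_j$. By (a), $j\notin J$.

5) *Extension of the wall.* Set $J':=J\cup\{j\}$, and let $U'$ be $U$ together with the index of the coordinate $v$. The polynomial $\Theta:=\delta\,\Gamma_j$ belongs to $\mathbb A(J'\cup\{0\},U')[v]$. Let $\delta'$ be given by lemma 2.3. Replace $O''$ by a ball inside it on which $\delta'$ has no zero. Let $O'$ be the component of $\{\delta'\neq0\}$ containing $O''$.

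On $O''$, the function $g$ is one of the root functions of lemma 2.3. It therefore extends analytically to $O'$. Its multiplicity as a root of $\delta$ is zero on $O''$, hence on $O'$. So the graph of $g$ over $O'$ is a connected subset of $\{\delta\ne0\}$ that meets $O$. It follows that this graph lies in $O$. In particular, $O'$ is bounded. Define

$$\Phi'\big((t,\tau),y'\big):=\Phi\big(t,(g(y')+\tau,y')\big).$$

This is an analytic open map from a neighborhood of $\{0\}\times O'$ into $\mathbb B_\rho$, and it preserves $y'$. Since $h_i\not\equiv0$ on the connected set $O$, we can write

$$h_i(g(y')+\tau,y')=\tau^{\mu_i}\big(h_i'(y')+O(\tau)\big),\qquad h_i'\not\equiv0.$$

For $\Phi'$, the leading term of $q_i$ has exponent $(\alpha_i,\mu_i)$ and coefficient $h_i'$.

6) *The new data form a chart.* For $i\in J$, property (a) of the old chart shows that $\mu_i=0$ and that $h_i'$ has no zero in $O'$.

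For the new index $j$, substitute $v=g(y')+\tau$ in (4.3), written for $i=j$. Each $E_\gamma$ divides $\Theta$. By lemma 2.3(2), the lowest coefficient of $E_\gamma(g(y')+\tau,y')$ in $\tau$ has no zero in $O'$. The terms of lowest order in $\tau$ thus give a relation

$$\sum_{\gamma\in\Lambda'}\eta'_\gamma\,(h_j')^\gamma=0\quad\text{on }O',$$

where $\Lambda'\ne\varnothing$ and the $\eta_\gamma'$ are analytic and have no zero in $O'$. After cancelling $(h_j')^{\min\Lambda'}$, we see that $h_j'$ has no zero in $O'$. This proves (a).

Finally, choose $y'\in O''$ at which no $h_i'$ vanishes. For small $\tau\neq0$, the sign of $h_i(g(y')+\tau,y')$ is that of $\tau^{\mu_i}h_i'(y')$. Since $h_j$ changes sign across the graph, $\mu_j$ is odd. As $\mu_i=0$ for $i\in J$, this proves (b). Taking $\tau$ of sign $\sigma_{k+1}$ gives a point of $O^+$, which proves (c) with $(\sigma,\sigma_{k+1})$. □

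The polynomials $\delta$ and $\Gamma_i$ may have a very large degree. The first bound in (1.2) uses only their existence. For the second one, we need the following complement.

**Proposition 4.2 (finitely many expressions)** *For each $k$, one can compute a finite list $\mathcal L_k$ of integer polynomials with the following property. Suppose that the $q_i$ have degree at most two. In theorem 4.1, one can choose $\delta$ and each $\Gamma_i$ to be members of $\mathcal L_{|J|}$, evaluated at the coefficients in $u$ of $(q_0,q_J)$ and of $(q_J,q_i)$ respectively, for suitable orderings of $J$ and $U$.*

*Proof* We follow the construction above from depth zero, and we check that each step has finitely many possible outcomes.

Choose $d$ with $\binom{d+k+1}{k+1}>\binom{2d+k}{k}$, and restrict (4.2) to $|\beta|+\gamma\leqslant d$. This gives a homogeneous linear system for the $E_{\beta,\gamma}$, with more unknowns than equations. Its entries are fixed integer polynomials in the coefficients of $(q_J,q_i)$. By Cramer's rule, it has a nonzero solution whose nonzero entries are minors of its matrix, up to sign. This leaves finitely many expressions for $\Gamma_i$.

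At depth zero, $\delta=q_0$. At the next depths, the coefficients relative to $U$ are fixed polynomials in $v$ and in the coefficients relative to $U'$. By the proof of lemma 2.3, an expression for $\delta'$ is then determined by those of $\delta$ and $\Gamma_j$, by the actual degree of $\Theta$ in $v$, and by the index of the selected coefficient of the resultant. Each of these ranges over a computable finite set. □

### 4.2 Parametrizations with few variables

Suppose now that the $q_i$ have width $w$. We look for explicit polynomial maps whose images meet the set $O$ of theorem 4.1 outside the zeros of the $\Gamma_i$.

#### 4.2.1 Reaching the component $O$

Fix $J\subseteq[1:p]$ and $U$. Let $\mathcal Q_J$ be the set of inner polynomials of the $q_j$, $j\in J$. Write each of them as $Q(z)=\frac12z^{\mathsf T}A_Qz+b_Q^{\mathsf T}z+Q(0)$. Then

$$Q(u+y)=Q(y)+\sum_{c\in U}u_c\,\partial_cQ(y)+\tfrac12u^{\mathsf T}A_Qu .$$

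So every element of $\mathbb A(J,U)$ is a real polynomial in the functions $Q(y)$ and $\partial_cQ(y)$, for $Q\in\mathcal Q_J$ and $c\in U$. For $\mathbb A(J\cup\{0\},U)$, one adds $\|y\|^2$ to this list.

Let $A_1,\dots,A_\kappa$ be the nonzero matrices among the $A_Q$. Thus $\kappa\leqslant w|J|$, and $\kappa=0$ in the case of affine width. Set $\Delta:=\operatorname{Diag}(1,2,\dots,n)$. For $I\subseteq[1:n]$, define

$$W:=\operatorname{vect}\{e_c,\ b_Q,\ A_Qe_c:\ c\in U,\ Q\in\mathcal Q_J\},$$

$$\mathcal M_I:=\operatorname{vect}\{A_1,\dots,A_\kappa,\ \Delta^0,\dots,\Delta^{\kappa+1},\ \Pi_I\}.$$

These spaces depend neither on $\delta$ nor on $\rho$.

**Lemma 4.3 (a point in each component)** *Let $\delta\in\mathbb A(J\cup\{0\},U)$ and let $O$ be a bounded connected component of $\{y\in\mathbb R^{U^c}:\delta(y)\neq0\}$. Then $\operatorname{adj}(M)\,\omega\in O$ for some $I\subseteq[1:n]$ with $|I|\leqslant\kappa+1$, some $M\in\mathcal M_I$ and some $\omega\in W+\mathbb R^I$.*

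*Proof* Let $A_0$ be the identity matrix and $A_{\kappa+1}:=0$. Set $A_l(t):=A_l+t\Delta^l$ for $l\in[0:\kappa+1]$.

We claim that, for all but finitely many $t$, every combination $\sum_l\lambda_lA_l(t)$ with $\lambda\ne0$ has nullity at most $\kappa+1$. Consider the pairs $([t_0:t_1],[\lambda])\in\mathbb P^1(\mathbb C)\times\mathbb P^{\kappa+1}(\mathbb C)$ for which $\sum_l\lambda_l(t_0A_l+t_1\Delta^l)$ has nullity at least $\kappa+2$. They form a projective algebraic set, whose projection on $\mathbb P^1(\mathbb C)$ is therefore algebraic. This projection misses $[0:1]$, because a nonzero polynomial of degree at most $\kappa+1$ has at most $\kappa+1$ roots in $[1:n]$. So it is finite, which proves the claim.

Let $\Pi_W$ be the orthogonal projector on $W$. Write $\delta$ as a polynomial in $\Pi_Wy$ and the $y^{\mathsf T}A_ly$, $l\in[0:\kappa]$. Let $\delta_t$ be obtained by replacing each $A_l$ by $A_l(t)$. Pick $y^0\in O$. Choose $t$ satisfying the claim and so small that $|\delta_t-\delta|<|\delta(y^0)|/2$ on the compact set $\overline O$. Set

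$$X:=\{y\in\overline O:\ \Pi_Wy=\Pi_Wy^0,\ \ y^{\mathsf T}A_l(t)y=(y^0)^{\mathsf T}A_l(t)y^0\text{ for }l\in[0:\kappa]\}.$$

On $X$, the function $\delta_t$ is constant, with $|\delta_t|>|\delta(y^0)|/2$. So $\delta$ has no zero in $X$, and $X\subseteq O$.

Let $y$ maximize $y^{\mathsf T}A_{\kappa+1}(t)y$ on the compact set $X$. The affine space $y^0+W^\perp$ is contained in $\mathbb R^{U^c}$, in which $O$ is open. So $y$ is a local maximizer on this affine space, subject to the $\kappa+1$ quadratic equations only. The gradients of the objective and of these constraints are then linearly dependent modulo $W$. In other words, there is $\lambda\neq0$ such that $M_0:=\sum_l\lambda_lA_l(t)$ satisfies $M_0y\in W$.

Being symmetric, $M_0$ has a nonsingular principal submatrix of order $\operatorname{rank}(M_0)$. Let $I$ be the set of the remaining indices, so that $|I|\leqslant\kappa+1$. The Schur complement of this submatrix is zero in $M_0$, and it is the identity in $M:=M_0+\Pi_I$. Hence $M\in\mathcal M_I$ is nonsingular. Since $My\in W+\mathbb R^I$, we can take $\omega:=My/\det M$. □

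#### 4.2.2 Avoiding the zeros of the $\Gamma_i$

**Lemma 4.4 (a sparse point off a hypersurface)** *Let $R=(R_1,\dots,R_\nu)$ consist of polynomials of degree at most two, of which at most $\nu_0$ are not affine. Let $\Gamma=P\circ R$ be a nonzero polynomial.*

1) *The Jacobian $R'$ reaches its maximal rank at a point $y^1$ having at most $\nu_0$ nonzero coordinates, all in $[1:\nu_0]$.*
2) *If $R'(y^1)$ has maximal rank and $T$ indexes a basis of its columns, then $\Gamma$ is not identically zero on $y^1+\mathbb R^T$.*

*In particular, $\Gamma$ is nonzero at a point having at most $2\nu$ nonzero coordinates.*

*Proof* 1) A nonzero minor of $R'$ of maximal order is a polynomial of degree at most $\nu_0$. Select one of its monomials, and set to zero the variables not occurring in it. The result is a nonzero polynomial of degree at most $\nu_0$ in at most $\nu_0$ variables. It cannot vanish at all the points with coordinates in $[0:\nu_0]$.

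2) The rank of $R'$ is constant near $y^1$. By the constant rank theorem, every value taken by $R$ close enough to $y^1$ is also taken on $y^1+\mathbb R^T$. If $\Gamma$ vanished on this space, it would vanish near $y^1$, hence everywhere. □

#### 4.2.3 Two exhaustive families

**Definition 4.5 (exhaustive family)** Let $k\geqslant1$. A finite family of polynomial maps $\Psi$ with values in $\mathbb R^n$ is *$k$-exhaustive* for $q$ if it has the following property. For every $\rho>0$ with $r(\mathcal S_\rho)\leqslant k$ and every $s\in\mathcal S_\rho$, there are a map $\Psi$ in the family and a point $\xi$ such that $\Psi(\xi)\in\mathbb B_\rho$ and $s\bullet q(\Psi(\xi))>0$. □

Our maps have the form $\Psi(\zeta,u)=Y(\zeta)+u$, where $u\in\mathbb R^U$ and $Y$ is a polynomial map into $\mathbb R^{U^c}$. Given $s$ and the data of theorem 4.1, it is enough to check two conditions:

- (i) the image of $Y$ meets $O$;
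- (ii) for each $i$, the image of $Y$ contains a point at which $\Gamma_i\neq0$.

Indeed, $Y^{-1}(O)$ is then open and nonempty, and $\prod_i\Gamma_i\circ Y$ is a nonzero polynomial. So some $y=Y(\zeta)$ satisfies the assumptions of the last sentence of theorem 4.1.

**Proposition 4.6 (first family)** *Suppose that the $q_i$ have width $w$, and let $k\in[1:p]$. One can compute in time $L^{O(K)}$ a $k$-exhaustive family of maps of degree at most $n$ in at most $K$ variables, where $K=O(wk^2)$. For affine width $w$, one can take $K=O(wk)$.*

*Proof* Let $|J|=|U|\leqslant k$. Each $\Gamma_i$ is a polynomial in the functions $Q(y)$ and $\partial_cQ(y)$, for $Q\in\mathcal Q_{J\cup\{i\}}$ and $c\in U$. There are at most $\nu:=w(k+1)^2$ such functions. For affine width, the $\partial_cQ$ are constant, and we take $\nu:=w(k+1)$.

Consider the map of Shpilka and Volkovich [20], from $\mathbb R^{2\nu}\times\mathbb R^{2\nu}$ to $\mathbb R^n$:

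$$\mathrm{SV}(a,b)_c:=\sum_{l\in[1:2\nu]}b_l\prod_{c'\in[1:n]\setminus\{c\}}(a_l-c').\tag{4.4}$$

When $a_l=c\in[1:n]$, the $l$th summand is $b_l$ times a nonzero multiple of $e_c$. So the image of SV contains every vector with at most $2\nu$ nonzero coordinates.

For all $J$ and $U$ with $|J|=|U|\leqslant k$, and all $I$ with $|I|\leqslant\kappa+1$, take

$$Y(M,\omega,a,b):=\Pi_{U^c}\big(\operatorname{adj}(M)\,\omega+\mathrm{SV}(a,b)\big),\qquad M\in\mathcal M_I,\quad\omega\in W+\mathbb R^I.$$

Condition (i) follows from lemma 4.3, with $b=0$. Condition (ii) follows from lemma 4.4, with $\omega=0$.

We parametrize $\mathcal M_I$ and $W+\mathbb R^I$ by their generators. They have $2\kappa+3$ and at most $k+wk+\kappa k+\kappa+1$ generators respectively, after zero vectors are discarded. This gives the announced number of variables. There are $L^{O(wk)}$ maps. Each has degree at most $n$ and coefficients of bit length $L^{O(1)}$, and can be expanded in time $L^{O(K)}$. □

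For quadratic polynomials, the matrix $M$ has only $O(k)$ parameters. The second family replaces the $O(k^2)$ other parameters by a constant number of them.

**Lemma 4.7 (curves meeting all the components)** *Given integers $K$ and $d$, one can compute a finite list of pairs $(C,C_0)\in\mathbb Z[c,\theta]^K\times\mathbb Z[c,\theta]$, where $\theta$ is a single variable, with the following property. Let $P_c$ be any real polynomial of degree at most $d$ in $K$ variables, with coefficient vector $c$. Then each connected component of $\{P_c\neq0\}$ contains a point $C(c,\theta)/C_0(c,\theta)$, for some pair in the list and some $\theta\in\mathbb R$ with $C_0(c,\theta)\ne0$.*

*Proof* Compute a cylindrical algebraic decomposition [11] adapted to $(c,\mu)\mapsto P_c(\mu)$, with $c$ as the base coordinates. Above each $c$, select one point in each cell, coordinate after coordinate. On a section, take its value. In a band, take the midpoint, or the finite bound $\pm1$, or zero, according to whether the band has two, one or no finite bounds. This gives a first-order formula $\chi(c,\mu)$ with rational coefficients. For each $c$, it defines a set of bounded finite cardinality that meets every component of $\{P_c\ne0\}$.

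In any real closed field, a solution $\mu$ of $\chi(c,\mu)$ belongs to a finite set definable over $\mathbb Q(c)$. It is therefore algebraic over $\mathbb Q(c)$. By the primitive element theorem, $\mathbb Q(c,\mu)=\mathbb Q(c,\theta)$ for some $\theta$ in the field. So $\mu=C(c,\theta)/C_0(c,\theta)$ for some pair $(C,C_0)$.

By the compactness theorem of first-order logic, finitely many pairs suffice for all the solutions of $\chi$ in all real closed fields. That a given finite list suffices is a sentence in the theory of these fields, which is decidable. A suitable list is thus found by enumeration. □

**Proposition 4.8 (second family)** *Suppose that the $q_i$ have degree at most two, and let $k\in[1:p]$. One can compute in time $f(k)L^{O(k)}$ a $k$-exhaustive family of maps of degree at most $f(k)L$ in at most $3k+7$ variables.*

*Proof* Run through the ordered sets $J$ and $U$ with $|J|=|U|\leqslant k$, the sets $I$ with $|I|\leqslant\kappa+1$, and the expressions for $\delta$ in $\mathcal L_{|J|}$. Here $\kappa\leqslant k$, so there are $f(k)L^{O(k)}$ choices.

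*Condition (i).* Let $M(\lambda)$, $\lambda\in\mathbb R^{2\kappa+3}$, be the general element of $\mathcal M_I$. Let $B$ be a matrix with $O(k^2)$ columns that span $W+\mathbb R^I$. Set

$$y(\lambda,\mu):=\Pi_{U^c}\operatorname{adj}(M(\lambda))B\mu,$$

which is linear in $\mu$. Then $\mu\mapsto\delta(y(\lambda,\mu))$ is a polynomial of degree at most $f(k)$ in $O(k^2)$ variables. Its coefficient vector $c(\lambda,\rho)$ is polynomial in $(\lambda,\rho)$, of degree at most $f(k)n$.

For the $I$ and $\lambda$ given by lemma 4.3, the set $\{\mu:y(\lambda,\mu)\in O\}$ is nonempty. It is a union of components of $\{\mu:\delta(y(\lambda,\mu))\ne0\}$. So, for one of the pairs $(C,C_0)$ of lemma 4.7, the set $O$ meets the image of

$$Y_1(\lambda,\rho,\theta,\tau_0):=\tau_0\,y\big(\lambda,\,C(c(\lambda,\rho),\theta)\big).$$

The variable $\tau_0$ accounts for the denominator $C_0$. The radius $\rho$ is now one of the variables, so the map does not depend on it.

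*Condition (ii).* For each $i\in[1:p]$ and each expression for $\Gamma_i$ in $\mathcal L_{|J|}$, we search for a point at which it is nonzero. Apply lemma 4.4 with $\nu_0=k+1$. Try the $f(k)n^{k+1}$ candidates for $y^1$, and keep one at which the Jacobian has the largest rank. Compute $T$, which has $O(k^2)$ elements. Then evaluate $\Gamma_i$ on the grid $y^1+[0:d]^T$, where $d\leqslant f(k)$ bounds its degree. The search succeeds whenever $\Gamma_i$ is a nonzero polynomial.

This gives at most $f(k)p$ integer points of $\mathbb R^{U^c}$. By interpolation, compute a polynomial curve $Y_2(\tau)$ of degree at most $f(k)p$ passing through these points and through zero.

For every choice above and every pair $(C,C_0)$, take $Y:=Y_1+Y_2$. Since both terms can be made zero, the image of $Y$ contains those of $Y_1$ and $Y_2$. So (i) and (ii) hold for one of these maps. The map $\Psi=Y+u$ has at most $(2k+3)+4+k$ variables. All the computations involve $f(k)L^{O(k)}$ operations on numbers of bit length $f(k)L^{O(1)}$. □

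## 5 Computation of the B-differential

### 5.1 The algorithm

Let $\mathcal S$ be $\mathcal S_0$ or $\mathcal S_\infty$. The procedure SIGNS$(q,k)$ computes a $k$-exhaustive family for $q$. For each map $\Psi$ in it, it lists the strict sign vectors $s$ of $q\circ\Psi$. In the global problem, it returns all of them. In the local problem, it returns those satisfying

$$\forall\,\varepsilon>0,\ \exists\,\xi:\quad\|\Psi(\xi)\|^2<\varepsilon\quad\text{and}\quad s\bullet q(\Psi(\xi))>0.\tag{5.1}$$

Every returned vector is in $\mathcal S$. If $k\geqslant r(\mathcal S)$, all of $\mathcal S$ is returned. For $\mathcal S_\infty$, this follows from definition 4.5 with a large $\rho$. For $\mathcal S_0$, apply the definition along a sequence $\rho\downarrow0$. Since the family is finite, one map $\Psi$ serves infinitely often, and it satisfies (5.1).

It remains to find $r(\mathcal S)$.

**Algorithm 5.1 (computes $\mathcal S$)** The input is a family $q=(q_1,\dots,q_p)$ of nonzero polynomials, with $p\geqslant1$.

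1. Set $k:=1$.
2. While $k<p$ and SIGNS$(q_J,k+1)$ returns $2^{k+1}$ vectors for some $J\subseteq[1:p]$ of size $k+1$, increase $k$ by one.
3. Return SIGNS$(q,k)$.

*Explanation.* The sign vectors of $k+1$ polynomials have completeness rank at most $k+1$. So each call in step 2 returns all the sign vectors of $q_J$, which are the restrictions to $J$ of the elements of $\mathcal S$. Step 2 therefore ends with $k=\max(1,r(\mathcal S))$, and step 3 returns $\mathcal S$. □

**Theorem 5.2 (output-sensitive computation)** *Let $F$ and $G$ be polynomial maps with rational coefficients, and let $x\in\mathbb Q^n$ be a point at which $H=\min(F,G)$ is not differentiable. Set $N:=|\partial_BH(x)|$ and $r:=r(\mathcal S_0)$, so that $1\leqslant r\leqslant\log_2N$. Without knowing $r$ or $N$, one can compute $\partial_BH(x)$ deterministically*

1) *in time $L^{O(r^2)}$, and also in time $f(r)L^{O(r)}$, if $F$ and $G$ have degree at most two;*
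2) *in time $L^{O(wr^2)}$, if their components have width $w$;*
3) *in time $L^{O(wr)}$, if their components have affine width $w$.*

*The same bounds hold for computing $\mathcal S=\mathcal S_0$ or $\mathcal S=\mathcal S_\infty$ for any family of nonzero rational polynomials of the corresponding type, with $r:=\max(1,r(\mathcal S))$.*

*Proof* The polynomials (3.1) are obtained in polynomial time. They are quadratic in case 1, and they have width or affine width $2w$ in the other cases. Each vanishes at zero with a nonzero gradient, so $r\geqslant1$. By proposition 3.2 and (3.2), it suffices to prove the last sentence.

Algorithm 5.1 makes $L^{O(r)}$ calls to SIGNS, each with a second argument at most $r+1$. With the family of proposition 4.6, the polynomials $q_i\circ\Psi$ have degree $L^{O(1)}$ and $K$ variables. By proposition 2.2, listing their sign vectors and deciding (5.1) for each of them takes time $L^{O(K)}$. Here $K=O(wr^2)$ in general, and $K=O(wr)$ for affine width. This gives points 2 and 3, and the first bound of point 1.

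With the family of proposition 4.8, the degrees are at most $f(r)L$ and there are $O(r)$ variables. Proposition 2.2 then gives the time $f(r)L^{O(r)}$. □

Here is a geometric consequence, in which the dimension and the number of polynomials are both unbounded.

**Corollary 5.3 (coverings with bounded overlap)** *Fix $k$. Let $q_1,\dots,q_p$ be nonzero rational polynomials of degree at most two on $\mathbb R^n$, such that no point lies in more than $k$ of the sets $\{q_i<0\}$. Then one can decide in polynomial time whether the sets $\{q_i\leqslant0\}$ cover $\mathbb R^n$.*

*Proof* No vector of $\mathcal S_\infty$ has more than $k$ negative entries, so $r(\mathcal S_\infty)\leqslant k$. The sets cover $\mathbb R^n$ exactly when $(+1,\dots,+1)\notin\mathcal S_\infty$. □

### 5.2 Lower bounds

The reductions of this section are of a standard kind. They show how far theorem 5.2(1) can be improved. The exponential time hypothesis (ETH) states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. It implies that no algorithm decides in time $f(k)\nu^{o(k)}$ whether a graph with $\nu$ vertices has a clique of size $k$ [9].

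Let $R_1,\dots,R_l$ be quadratic forms in a vector $\xi$. With one more variable $z_0$, set

$$F:=0,\qquad G(z_0,\xi):=\big(z_0,\ R_1(\xi)-z_0,\dots,R_l(\xi)-z_0\big),\qquad x:=0.\tag{5.2}$$

Then $p=m=l+1$. By proposition 3.2 and homogeneity, the zero matrix belongs to $\partial_BH(0)$ if and only if the system $R_1>0,\dots,R_l>0$ is feasible.

**Proposition 5.4 (quadratic functions)** *For quadratic $F$ and $G$, the following properties hold.*

1) *Deciding whether a given matrix belongs to $\partial_BH(x)$ is hard for the existential theory of the reals.*
2) *Under ETH, $\partial_BH(x)$ cannot be computed in time $f(r)L^{o(r)}$ or $f(N)L^{o(\log N)}$. In particular, it cannot be computed in time polynomial in $L$ and $N$.*

*Proof* 1) Deciding whether there are points in the plane with prescribed nonzero orientations of all triples is hard for this theory [15,19]. The orientation of a triple is the sign of a quadratic form in the coordinates. Apply (5.2).

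2) Let $A$ be the adjacency matrix of a graph on $[1:\nu]$, and let $k\geqslant2$. Set $\eta:=1/(8\nu k^2)$ and $\varepsilon:=\eta^2/(16(\nu+1)^2)$. The unknowns are $t\in\mathbb R$ and $(\theta_a,y^a)\in\mathbb R\times\mathbb R^\nu$, for $a\in[1:k]$. For each $a$, impose

$$\big|\|y^a\|^2-t^2\big|<\varepsilon t^2,\qquad\Big|\sum_jj\,(y^a_j)^2-\theta_at\Big|<\varepsilon t^2,\qquad\sum_jj^2(y^a_j)^2-\theta_a^2<\varepsilon t^2 .$$

Impose also

$$\sum_{a<b}(y^a)^{\mathsf T}Ay^b>\Big(\binom k2-\frac12\Big)t^2.\tag{5.3}$$

These are $5k+1$ strict inequalities on quadratic forms. A clique $\{j_1,\dots,j_k\}$ gives the solution $t=1$, $\theta_a=j_a$, $y^a=e_{j_a}$.

Conversely, a solution has $t\neq0$, and we may scale it so that $t=1$. Then $|\theta_a|\leqslant2\nu+1$ and

$$\sum_j(j-\theta_a)^2(y_j^a)^2<\varepsilon(1+|\theta_a|)^2\leqslant\eta^2/4.$$

Let $j_a$ be an element of $[1:\nu]$ nearest to $\theta_a$. The other elements are at distance at least $1/2$ from $\theta_a$, so $\sum_{j\neq j_a}(y_j^a)^2<\eta^2$. With the bound on $\|y^a\|^2$, this puts $y^a$ within $2\eta$ of $\pm e_{j_a}$.

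Since $\|A\|\leqslant\nu$, replacing each $y^a$ by $\pm e_{j_a}$ changes each term of (5.3) by at most $6\nu\eta$. The sum changes by at most $3/8$. Hence $\sum_{a<b}\pm A_{j_aj_b}>\binom k2-1$, which forces the $j_a$ to form a clique of size $k$.

By (5.2), the clique problem is thus solved by computing a B-differential with $r\leqslant\log_2N\leqslant5k+2$, from an input of size polynomial in $\nu$. The conclusion follows from [9]. □

**Proposition 5.5 (cubic functions)** *For $F$ and $G$ of degree at most three, computing $\partial_BH(x)$ is NP-hard when $m=2$, in which case $N\leqslant4$.*

*Proof* Consider a graph on $[1:\nu]$ with edge set $E$ and clique number $k_0$. By the theorem of Motzkin and Straus [16],

$$\max_{\|y\|=1}\ \sum_{ab\in E}y_a^2y_b^2=\tfrac12(1-1/k_0).$$

Let $k\geqslant2$ and $c:=\frac12(1-1/k)$. For $(t,y,\zeta)\in\mathbb R\times\mathbb R^\nu\times\mathbb R^E$, set

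$$C:=\sum_{ab\in E}(2\zeta_{ab}y_ay_b-\zeta_{ab}^2)-ct^2,\qquad G_1:=t-\|y\|^2,\qquad G_2:=C-G_1.$$

Take $F:=0$ and $x:=0$, so that $p=2$.

If $G>0$ at some point, then $C>0$ and $t>\|y\|^2$ there. Hence $\sum_{ab\in E}y_a^2y_b^2>ct^2\geqslant c\|y\|^4$, and $k_0>k$.

Conversely, suppose that $k_0>k$. Take for $y$ a small nonzero multiple of a maximizer, and set $\zeta_{ab}:=y_ay_b$ and $t:=\|y\|^2$. Then $C>0=G_1$, and a slight increase of $t$ gives $G>0$. Such points exist arbitrarily close to zero. By proposition 3.2, the zero matrix belongs to $\partial_BH(0)$ if and only if $k_0>k$. □

## 6 Discussion

The cost of listing the B-differential of $\min(F,G)$ in unbounded dimension now has a qualitative answer in each degree. In degree one, it is polynomial in the input and output sizes [2,12,18]. In degree two, it is quasi-polynomial in these sizes, and not polynomial under ETH. In degree three, the problem is NP-hard with an output of bounded size, although a bound on the width restores the quasi-polynomial time. Completeness, introduced in [12] to describe an extreme configuration, supplies the parameter that replaces the rank of the affine case.

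These are complexity results, and the algorithms have not been implemented. In particular, we have not estimated the function $f$ in theorem 5.2.

Three questions are left open. The first is whether the two bounds in (1.2) can be merged into $L^{O(r)}$. The second is whether an output-polynomial algorithm exists when both the degree and the affine width are bounded, a case to which proposition 5.4 does not apply. The third concerns sign vectors with zero entries, for which the doubling argument of theorem 4.1 has no obvious substitute.
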